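# Exact Asymptotics for the Discretization Error of Fourier Neural Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

The Fourier Neural Operator (FNO) is a trainable map between function spaces which is evaluated in practice on a grid with $N$ points per direction. Lanthaler, Stuart and Trautner proved that the resulting error is $O(N^{-s})$ on compact subsets of the Sobolev space $H^s$. We replace this bound by an asymptotic equality. For every FNO with sufficiently smooth activations, $N^s$ times the worst-case error over a ball of $H^s$ converges to an explicit constant, which is positive unless the network acts pointwise. No algorithm computing the same grid values from the same samples has a smaller constant. On compact sets the error is $o(N^{-s})$. For each single input, if $s>1$, it is $o(N^{-s-1/2})$ outside a set of resolutions of density zero. For GeLU networks we also obtain exact asymptotics for Gevrey and analytic inputs, and the optimal super-exponential rate for band-limited inputs.

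## 1 Introduction

Solution maps of partial differential equations act between spaces of functions, and operator learning seeks to approximate them from data. The Fourier Neural Operator (FNO) [14] does so by alternating pointwise nonlinearities with convolutions that involve finitely many Fourier modes. An implementation knows its input only on a grid, so it replaces Fourier coefficients by discrete Fourier transforms. The continuum network $\Psi$ and its implementation $\Psi^N$ are therefore different maps with the same parameters.

Lanthaler, Stuart and Trautner [13, Theorem 3.2] bounded their difference on the grid by $CN^{-s}$, uniformly on compact subsets of $H^s(\mathbb T^d)$, for integer $s>d/2$. The constant in their proof grows exponentially in the square of the depth and like a high power of the input norm. Their theorem leaves open how large the error of a given network is, and whether a better implementation could reduce it. We show that

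$$
\lim_{N\to\infty}N^s\sup_{\|a\|_{H^s}\le R}\|\Psi^N(a)-\Psi(a)\|
=\underbrace{\Big(\sum_{\ell\in\mathbb Z^d\setminus\{0\}}|\ell|^{-2s}\Big)^{1/2}}_{\text{grid}}\;
\underbrace{\max_{\|a\|_{H^s}\le R}\sqrt{R^2-\|a\|_{H^s}^2}\,\|\mathcal N(a)\|_{L^2\to L^2}}_{\text{network}},
\tag{1.1}
$$

where the error is measured in the discrete $L^2$ norm and $\mathcal N(a)$ is the nonlocal part of the Jacobian of $\Psi$ at $a$.

The formula describes the worst inputs. They spend part of their norm on a background $a$ at which the network is sensitive, and the rest on an oscillation that vanishes on the grid. The main step of the proof is to show that the nonlinearities create no further error of the same order. This follows from a chain rule: to leading order, an activation multiplies the aliasing error of its argument by its derivative.

### 1.1 Contributions

- **(C1)** We prove (1.1) for every real $s>d/2$, together with its analogue in every $L^p$ norm. We characterize when the limit vanishes, and show that it is also the minimax constant over all algorithms using the grid samples.
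- **(C2)** For $s>1$ we strengthen the bound of [13] from a supremum over $N$ to a sum of squares over $N$. Each input thus gains half an order of convergence at almost all resolutions, and this is optimal.
- **(C3)** For GeLU networks we extend the exact asymptotics to Gevrey and analytic inputs, and find the optimal rate for band-limited inputs.

Section 2 fixes notation and Section 3 states the results. Section 4 gives examples showing sharpness, and Section 5 concludes. The proofs are in the appendices.

### 1.2 Related work

The approximation theory of FNOs was developed in [11]. Aliasing caused by activations is studied in [3, 8], and it motivates architectures that upsample before each nonlinearity [18]. Subedi and Tewari [20] bound the discretization error in learning a linear Fourier layer. Chandramoorthy, Sanz-Alonso and Waniorek [5] prove approximation and sample complexity bounds for FNOs defined on a grid. Dilen, Keller, Kuo and Nuyens [7] obtain generalization bounds when the grid is replaced by a rank-1 lattice.

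For a single integral, several of our results have classical counterparts. Sobolev identified the Epstein zeta function as the constant in lattice cubature [19]. Exponential convergence for analytic integrands is surveyed in [22]. Gaining half an order by varying the number of nodes goes back to Bakhvalov [2]; see also [12]. The threshold $s=1$ in (C2) is familiar from the theory of dilated function systems [10].

Our chain rule is modeled on the Banach algebra argument of Chover, Ney and Wainger [6] for analytic functions of subexponential sequences. Pairing a compactness statement with a recovery sequence follows the pattern of two-scale convergence [1]. The two-point lower bound is standard in information-based complexity [21], and the algebra property of Gevrey spaces appears in [9].

The closest work is [13], from which we take the layerwise splitting of the error and the use of Moser's inequality. Bendahi, Fradin, Peralez, Digne and Nadri [4] extend its upper bounds to fractional regularity, state space kernels and non-smooth activations. To our knowledge, the leading term of the error of a nonlinear FNO has not been determined before, and the results in (C2) and (C3) are also new.

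## 2 Notation

Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, $e_k(x)=e^{2\pi i\langle k,x\rangle}$ and $\hat f(k)=\int fe_{-k}$. Functions may be vector-valued. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms of a matrix. The grid is $X^{(N)}=N^{-1}\{0,\dots,N-1\}^d$, and

$$
\mathsf{DFT}(f)(k)=N^{-d}\sum_{x\in X^{(N)}}f(x)e_{-k}(x),\qquad E_Nf(k)=\mathsf{DFT}(f)(k)-\hat f(k).
$$

For $1\le p\le\infty$, let $\|\cdot\|_{p,N}$ be the $L^p$ norm for the uniform probability measure on $X^{(N)}$. The norm used in [13] is $\|\cdot\|_{2,N}$.

Fix $s>d/2$, $\rho\ge0$ and $0<\gamma\le1$. The input space $H$ is the real Hilbert space with norm

$$
\|f\|_H^2=\sum_{k\in\mathbb Z^d}w(|k|)^2|\hat f(k)|^2,\qquad w(r)=(1+r^{2s})^{1/2}e^{\rho r^\gamma},
$$

and $\mathcal A_R$ is its closed ball of radius $R$ about zero. For $\rho=0$ this is $H^s$, with the norm used in [13]. For $\rho>0$ it is a Gevrey space if $\gamma<1$ and a space of analytic functions if $\gamma=1$. Put

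$$
\varepsilon_N^2=\sum_{\ell\in\mathbb Z^d\setminus\{0\}}w(N|\ell|)^{-2},\qquad Z=\sum_{\ell\in\mathbb Z^d\setminus\{0\}}|\ell|^{-2s}.
$$

By Lemma A.1,

$$
\varepsilon_N\sim\sqrt Z\,N^{-s}\quad(\rho=0),\qquad \varepsilon_N\sim\sqrt{2d}\,N^{-s}e^{-\rho N^\gamma}\quad(\rho>0).
\tag{2.1}
$$

Let $\mu(k)=1$ if $\gamma<1$, and $\mu(k)=d^{-1}\sum_{j=1}^d\cosh(2\rho k_j)$ if $\gamma=1$. Let $Y$ be the completion of the real trigonometric polynomials in the norm

$$
\|g\|_Y^2=\sum_k|\hat g(k)|^2/\mu(k).
$$

Thus $Y=L^2(\mathbb T^d)$ except in the analytic case, where $Y$ is a larger space of formal Fourier series.

**Definition 2.1 (Fourier Neural Operator).** Given an input $a$, set $v_0=a$ and, for $0\le t<T$,

$$
z_t=W_tv_t+\mathcal K_tv_t+b_t,\qquad v_{t+1}=\sigma_t(z_t),\qquad \mathcal K_tv=\sum_{|k|_\infty\le K}P_t^{(k)}\hat v(k)e_k .
$$

Here $W_t$ is a real matrix, $b_t$ is a real vector, the complex matrices $P_t^{(k)}$ satisfy $P_t^{(-k)}=\overline{P_t^{(k)}}$, and $\sigma_t:\mathbb R^{d_{t+1}}\to\mathbb R^{d_{t+1}}$ acts pointwise. The FNO is $\Psi(a)=v_T$. Replacing $\hat v(k)$ by $\mathsf{DFT}(v)(k)$ defines $\mathcal K_t^N$, $z_t^N$, $v_t^N$ and $\Psi^N$. We write

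$$
\operatorname{err}_N(a)=\|\Psi^N(a)-\Psi(a)\|_{p,N}.
$$

The grid values of $\Psi^N(a)$ depend only on those of $a$, and they are what the FFT implementation returns. We count lifting and projection as layers with $\mathcal K_t=0$, and we allow identity activations. Every hidden state of the architecture in [13], as well as its output, is therefore of the form $\Psi(a)$.

**Definition 2.2 (Nonlocal Jacobian).** Let $S_t$ be multiplication by $D\sigma_t(z_t)$. Starting from $J_0=\mathrm{Id}$ and $\mathcal N_0=0$, define

$$
J_{t+1}=S_tW_tJ_t,\qquad \mathcal N_{t+1}=S_t\big((W_t+\mathcal K_t)\mathcal N_t+\mathcal K_tJ_t\big),
\tag{2.2}
$$

and set $\mathcal N(a)=\mathcal N_T$.

The derivative of $\Psi$ on continuous functions is $D\Psi(a)=J_T+\mathcal N(a)$, where $J_T$ is a multiplication operator. Under the assumptions below, $J_t$ is bounded on $Y$ (Lemma D.2). Since $\mathcal K_t$ involves finitely many modes, $\mathcal N(a)$ is then a bounded operator of finite rank from $Y$ to $C(\mathbb T^d)$.

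## 3 Main results

The network is held fixed as $N$ increases.

**Assumptions 3.1.**

- **(A1)** $s>d/2$, $\rho\ge0$ and $0<\gamma\le1$.
- **(A2)** Each $\sigma_t$ is globally Lipschitz on $\mathbb R^{d_{t+1}}$.
- **(A3)** If $\rho=0$, each $\sigma_t$ is of class $C^{\lceil s\rceil}$. If $\rho>0$, each $\sigma_t$ extends to an entire map.

The case $\rho=0$ contains the setting of [13]. The GeLU activation $\sigma(z)=z\Phi(z)$, with $\Phi$ the standard normal distribution function, satisfies (A2) and (A3) for all $s,\rho,\gamma$.

**Theorem 3.2.** *Let Assumptions 3.1 hold, and let $R>0$ and $1\le p\le\infty$. Then the maximum*

$$
\Lambda=\max_{a\in\mathcal A_R}\sqrt{R^2-\|a\|_H^2}\;\|\mathcal N(a)\|_{Y\to L^p}
$$

*exists and has the following properties.*

*(i) The FFT implementation satisfies*

$$
\lim_{N\to\infty}\varepsilon_N^{-1}\sup_{a\in\mathcal A_R}\operatorname{err}_N(a)=\Lambda .
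$$

*(ii) If $\Theta$ ranges over all maps from grid functions to grid functions, then*

$$
\lim_{N\to\infty}\varepsilon_N^{-1}\inf_\Theta\sup_{a\in\mathcal A_R}\big\|\Theta(a|_{X^{(N)}})-\Psi(a)\big\|_{p,N}=\Lambda .
$$

*(iii) $\Lambda=0$ if and only if $\Psi$ is local on $\mathcal A_R$, meaning that $\Psi(a)(x)=\Psi(a')(x)$ whenever $a,a'\in\mathcal A_R$ and $a(x)=a'(x)$.*

Part (ii) covers every de-aliasing procedure applied to the sampled input, whatever its cost. For analytic inputs, part (i) shows that the exponent $\rho$ is inherited without loss at every depth. The proof is in Appendix E, along with that of the following comparison with [13].

**Corollary 3.3.** *Let Assumptions 3.1 hold.*

*(i) For every compact $\mathcal A_c\subset H$, we have $\sup_{\mathcal A_c}\operatorname{err}_N=o(\varepsilon_N)$. If $\Lambda>0$ and $\delta_N\to0$, some compact $\mathcal A_c\subset\mathcal A_R$ satisfies $\sup_{\mathcal A_c}\operatorname{err}_N\ge\delta_N\varepsilon_N$ for all large $N$.*

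*(ii) Let $\rho=0$. Suppose that $\|D\sigma_t\|_2\le B$, $\|W_t\|_2\le M$ and $\sum_k\|P_t^{(k)}\|_F^2\le M^2$ for all $t$, and that $q$ layers have $\mathcal K_t\ne0$. Then*

$$
\lim_{N\to\infty}N^s\sup_{a\in\mathcal A_R}\operatorname{err}_N(a)\le\sqrt Z\,(2^q-1)(BM)^T R,
$$

*and some network in this class attains equality.*

The best asymptotic constant is thus linear in $R$. It is independent of the widths, the cutoff $K$ and the higher derivatives of the activations.

The worst input in Theorem 3.2 changes with $N$. The next result, which is non-asymptotic, shows that one input cannot be bad at many resolutions.

**Theorem 3.4.** *Let Assumptions 3.1 hold. There is a constant $C$ such that $\|\Psi^N(a)-\Psi(a)\|_\infty\le C/w(N)$ for all $a\in\mathcal A_R$ and $N\ge1$. If $s>1$, which is automatic for $d\ge2$, then moreover*

$$
\sup_{a\in\mathcal A_R}\ \sum_{N=1}^\infty w(N)^2\,\|\Psi^N(a)-\Psi(a)\|_\infty^2\le C^2 .
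\tag{3.1}
$$

*In that case each $a\in H$ has a set of resolutions of natural density one along which*

$$
\|\Psi^N(a)-\Psi(a)\|_\infty=o\big(N^{-s-1/2}e^{-\rho N^\gamma}\big).
$$

*The constant depends only on $H$, $R$, the architecture, the activations and a bound on the parameters.*

Depth enters the rate only for inputs smoother than analytic. Write $\log^{[n]}$ and $\exp^{[n]}$ for $n$-fold iterates.

**Theorem 3.5.** *Let $T\ge2$ and $L\ge1$ be integers.*

*(i) Let each activation be componentwise GeLU or the identity. There is a constant $C$ such that, for all large $N$ and all trigonometric polynomials $a$ with frequencies $|k|_\infty\le L$ and $\|a\|_{L^2}\le R$,*

$$
\operatorname{err}_N(a)\le\exp\Big(-\frac N{2L}\big(\log^{[T-1]}N-C\big)\Big).
$$

*(ii) There is a GeLU network of depth $T$ and width one such that, for $a=\cos(2\pi Lx_1)$ and infinitely many $N$,*

$$
\operatorname{err}_N(a)\ge\exp\Big(-\frac N{2L}\big(\log^{[T-1]}N+2T+2\big)\Big).
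$$

Part (ii) also shows that Theorems 3.2 and 3.4 fail for $\rho>0$ and $\gamma>1$. Theorems 3.4 and 3.5 are proved in Appendices F and G.

The proof of Theorem 3.2 tracks the leading part of the aliasing error through the network. Let $N\to\infty$, possibly along a subsequence. For $f_N,f\in H$ and $g\in Y$, we write $f_N\rightsquigarrow(f,g)$ if

$$
f_N\rightharpoonup f\ \text{ weakly in }H\qquad\text{and}\qquad \varepsilon_N^{-1}E_Nf_N(k)\to\hat g(k)\ \text{ for every }k\in\mathbb Z^d .
$$

This convergence is linear. It also obeys the following chain rule, proved in Appendix D.

**Lemma 3.6.** *If $\sigma$ satisfies (A3) and $f_N\rightsquigarrow(f,g)$, then $\sigma(f_N)\rightsquigarrow(\sigma(f),D\sigma(f)g)$.*

## 4 Examples

Let $\sigma$ be GeLU. Consider the network that lifts a scalar input to $(\sigma(a),\sigma(-a))$ and then applies $\sigma$ to the mean of the difference of the two channels. Since $\sigma(z)-\sigma(-z)=z$,

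$$
\Psi(a)=\sigma(\hat a(0)),\qquad \Psi^N(a)=\sigma(\mathsf{DFT}(a)(0)).
$$

**Example 1: an explicit constant.** Here $\mathcal N(a)g=\sigma'(\hat a(0))\hat g(0)$. For every $H$ and $p$, therefore,

$$
\Lambda=\max_{|c|\le R}\sqrt{R^2-c^2}\,|\sigma'(c)|.
$$

**Example 2: square summability is optimal.** For a nonnegative sequence $\eta\in\ell^2$, let

$$
a_\eta=\sum_{j\ge1}\eta_jw(j)^{-1}\cos(2\pi jx_1),\qquad\text{so that}\qquad\|a_\eta\|_H^2=\tfrac12\sum_j\eta_j^2 .
$$

Since $\Psi(a_\eta)=0$ and $\sigma(z)\ge z/2$ for $z\ge0$,

$$
w(N)\operatorname{err}_N(a_\eta)\ge\frac12\sum_{\ell\ge1}\frac{w(N)}{w(\ell N)}\eta_{\ell N}\ge\frac{\eta_N}2\qquad\text{for every }N.
\tag{4.1}
$$

The scaled errors of one input can thus dominate any square-summable sequence. In particular, the gain of half an order cannot be increased.

**Example 3: the condition $s>1$.** Let $d=1$, $\rho=0$ and $1/2<s\le1$. Fix $n$, let $F_j$ be the set of divisors of $(n!)^j$, and take $\eta=|F_j|^{-1/2}\mathbf 1_{F_j}$. If $N\in F_{j-1}$ and $\ell\le n$, then $\ell N\in F_j$. Since $w(\ell N)\le\ell^sw(N)$, (4.1) gives

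$$
\sum_Nw(N)^2\operatorname{err}_N(a_\eta)^2\ge\frac{|F_{j-1}|}{4|F_j|}\Big(\sum_{\ell=1}^n\ell^{-s}\Big)^2 .
$$

The number $|F_j|$ is a polynomial in $j$, so $|F_{j-1}|/|F_j|\to1$. Letting $j\to\infty$ and then $n\to\infty$ shows that (3.1) fails on $\mathcal A_1$.

## 5 Conclusions

To leading order, the worst-case discretization error of a smooth FNO is the worst-case error of one quadrature times a constant computed from the Jacobian of the network. The FFT implementation attains the best constant possible from its data. The order $N^{-s}$ is exact on Sobolev balls for every nonlocal network, while compact sets and single inputs converge faster.

Theorem 3.2 gives no rate for the approach to its limit, and large weights may delay that approach. Our assumptions also exclude ReLU. We do not determine the exact constant for ReLU networks, or for a cutoff $K$ that grows with $N$.

# Appendices

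Constants denoted by $C$ may change from line to line and never depend on $N$.

## A Aliasing in weighted spaces

Since $s>d/2$, every $f\in H$ has an absolutely convergent Fourier series. Inserting it into the DFT gives the aliasing formula

$$
E_Nf(k)=\sum_{\ell\ne0}\hat f(k+N\ell).
\tag{A.1}
$$

Define $\mu_N(k)=\varepsilon_N^{-2}\sum_{\ell\ne0}w(|k+N\ell|)^{-2}$. By Cauchy–Schwarz,

$$
\frac{|E_Nf(k)|^2}{\varepsilon_N^2\,\mu_N(k)}\le\sum_{\ell\ne0}w(|k+N\ell|)^2|\hat f(k+N\ell)|^2 .
\tag{A.2}
$$

**Lemma A.1.** *The asymptotics (2.1) hold, and $\mu_N(k)\to\mu(k)$ for each $k$. In particular,*

$$
|E_Nf(k)|\le C_k\,\varepsilon_N\|f\|_H .
\tag{A.3}
$$

*Proof.* Fix $k$ and set $c_N(\ell)=N^{2s}e^{2\rho N^\gamma}w(|k+N\ell|)^{-2}$ for $\ell\ne0$. If $N\ge2|k|$, then $|k+N\ell|\ge N|\ell|/2$. Subadditivity of $r\mapsto r^\gamma$ also gives $|k+N\ell|^\gamma\ge N^\gamma-|k|^\gamma$. Hence

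$$
c_N(\ell)\le4^se^{2\rho|k|^\gamma}|\ell|^{-2s},
$$

which is summable in $\ell$.

If $\rho=0$, then $c_N(\ell)\to|\ell|^{-2s}$. If $\rho>0$, then $c_N(\ell)\to0$ for $|\ell|>1$. When $\ell$ is $\pm$ the $j$th coordinate vector, we have $|k+N\ell|=N\pm k_j+O(1/N)$, so the limit is $1$ for $\gamma<1$ and $e^{\mp2\rho k_j}$ for $\gamma=1$.

By dominated convergence, $\sum_{\ell\ne0}c_N(\ell)$ tends to $Z$ if $\rho=0$ and to $2d\,\mu(k)$ if $\rho>0$. The case $k=0$ is (2.1), and dividing by it gives the limit of $\mu_N(k)$. ∎

## B Discretization error derivation

As in [13], we separate the error inherited by a layer from the error created in it:

$$
z_t^N-z_t=(W_t+\mathcal K_t^N)(v_t^N-v_t)+\sum_{|k|_\infty\le K}P_t^{(k)}E_Nv_t(k)\,e_k .
\tag{B.1}
$$

The activation then gives

$$
v_{t+1}^N-v_{t+1}=S_t^N(z_t^N-z_t),\qquad S_t^N=\int_0^1D\sigma_t\big(z_t+\tau(z_t^N-z_t)\big)\,d\tau .
\tag{B.2}
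$$

On $C(\mathbb T^d)$, the operator $\mathcal K_t^N$ has norm at most $\sum_k\|P_t^{(k)}\|_2$. By (A2), $S_t^N$ is uniformly bounded. Induction from $v_0^N=v_0$ yields

$$
\|\Psi^N(a)-\Psi(a)\|_\infty\le C\sum_{t<T}\sum_{|k|_\infty\le K}|E_Nv_t(k)|,
\tag{B.3}
$$

with $C$ independent of $a$.

## C Proofs of approximation lemmas

The first three lemmas describe which limits $(f,g)$ a bounded sequence can have.

**Lemma C.1.** *If $f_N\to f$ strongly in $H$, then $f_N\rightsquigarrow(f,0)$.*

*Proof.* For a trigonometric polynomial $\phi$ and fixed $k$, (A.1) gives $E_N\phi(k)=0$ for large $N$. By (A.3), $\limsup\varepsilon_N^{-1}|E_Nf_N(k)|\le C_k\|f-\phi\|_H$, and the right side can be made arbitrarily small. ∎

**Lemma C.2.** *If $\|f_N\|_H\le R$, then a subsequence satisfies $f_N\rightsquigarrow(f,g)$ with $\|f\|_H^2+\|g\|_Y^2\le R^2$.*

*Proof.* By weak compactness, (A.3) and a diagonal argument, we may assume that $f_N\rightharpoonup f$ and that $\varepsilon_N^{-1}E_Nf_N(k)$ has a limit $\hat g(k)$ for every $k$. Since $f_N$ is real, $\hat g(-k)=\overline{\hat g(k)}$.

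Let $F\subset\mathbb Z^d$ be finite. For large $N$ the classes $k+N\mathbb Z^d$, $k\in F$, are disjoint, so (A.2) gives

$$
\sum_{k\in F}\Big(w(|k|)^2|\hat f_N(k)|^2+\frac{|E_Nf_N(k)|^2}{\varepsilon_N^2\,\mu_N(k)}\Big)\le\|f_N\|_H^2\le R^2 .
$$

Let $N\to\infty$ using Lemma A.1, and then let $F$ exhaust $\mathbb Z^d$. ∎

**Lemma C.3.** *For each real trigonometric polynomial $g$ there are $h_N\in H$, vanishing on $X^{(N)}$, such that $h_N\rightsquigarrow(0,g)$ and $\|h_N\|_H\to\|g\|_Y$.*

*Proof.* Let $F$ be the support of $\hat g$, and let $N$ be so large that the elements of $F$ are distinct modulo $N$. Define

$$
u_N=\sum_{k\in F}\frac{\hat g(k)}{\varepsilon_N\mu_N(k)}\sum_{\ell\ne0}\frac{e_{k+N\ell}}{w(|k+N\ell|)^2},\qquad h_N=u_N-\varepsilon_Ng .
$$

These functions are real because $\mu_N$ is even. On the grid $e_{k+N\ell}=e_k$, so $u_N=\varepsilon_Ng$ and $h_N=0$ there. Orthogonality gives

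$$
\|u_N\|_H^2=\sum_{k\in F}|\hat g(k)|^2/\mu_N(k)\to\|g\|_Y^2,
$$

while $\varepsilon_Ng\to0$ in $H$. For fixed $k$ and large $N$ we have $\hat h_N(k)=-\varepsilon_N\hat g(k)$ and $\mathsf{DFT}(h_N)(k)=0$. Hence $h_N\rightharpoonup0$, and $E_Nh_N(k)=\varepsilon_N\hat g(k)$ for large $N$. ∎

The last lemma compares different resolutions for one function.

**Lemma C.4.** *If $s>1$, every real or complex $f\in H$ satisfies*

$$
\Big(\sum_{N\ge1}w(N)^2|E_Nf(0)|^2\Big)^{1/2}\le\sqrt{2Z}\,\Big(\sum_{j\ge1}j^{-s}\Big)\|f\|_H .
$$

*Proof.* Let $\Pi$ be the set of nonzero integer vectors whose coordinates have greatest common divisor one. Each nonzero integer vector is uniquely $j\ell$ with $j\ge1$ and $\ell\in\Pi$. Thus

$$
E_Nf(0)=\sum_{j\ge1}r_{j,N},\qquad r_{j,N}=\sum_{\ell\in\Pi}\hat f(jN\ell).
$$

For $\lambda\ge1$ we have $w(\lambda N)\ge2^{-1/2}\lambda^sw(N)$. Cauchy–Schwarz therefore gives

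$$
w(N)^2|r_{j,N}|^2\le2Zj^{-2s}\sum_{\ell\in\Pi}w(jN|\ell|)^2|\hat f(jN\ell)|^2 .
$$

For fixed $j$, the map $(N,\ell)\mapsto jN\ell$ is injective. Hence $\sum_Nw(N)^2|r_{j,N}|^2\le2Zj^{-2s}\|f\|_H^2$. Summing over $j$ with Minkowski's inequality proves the claim. ∎

## D Proofs of regularity lemmas

We use the auxiliary norm $\|f\|_*=\sum_ke^{\rho|k|^\gamma}|\hat f(k)|$.

**Lemma D.1.** *For scalar $f,f'\in H$ and $g\in Y$, the following hold.*

*(a) $\|f\|_\infty\le\|f\|_*\le C\|f\|_H$, and weak convergence in $H$ implies convergence in $\|\cdot\|_*$.*

*(b) $\|ff'\|_H\le C(\|f\|_H\|f'\|_*+\|f\|_*\|f'\|_H)$.*

*(c) Multiplication by $f$ extends to $Y$, with $\|fg\|_Y\le\|f\|_*\|g\|_Y$.*

*Proof.* By Cauchy–Schwarz,

$$
\sum_{|k|\ge n}e^{\rho|k|^\gamma}|\hat f(k)|\le\|f\|_H\Big(\sum_{|k|\ge n}(1+|k|^{2s})^{-1}\Big)^{1/2}.
$$

The last sum is finite and tends to zero as $n\to\infty$, which gives (a). Part (b) follows from Young's convolution inequality and

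$$
w(|k+j|)\le2^s\big(w(|k|)e^{\rho|j|^\gamma}+e^{\rho|k|^\gamma}w(|j|)\big).
$$

Finally, $\mu(k)\le e^{2\rho|j|^\gamma}\mu(k+j)$. Multiplication by $e_j$ therefore has norm at most $e^{\rho|j|^\gamma}$ on the complexification of $Y$, and summing the Fourier series of $f$ gives (c). ∎

We use Moser's inequality in the following form ([15, p. 273]; see also [13, Appendix D]). For an integer $m\ge1$ and a compact cube $Q$, there is a constant $C$ such that

$$
\|\varphi(f)\|_{H^m}\le C\|\varphi\|_{C^m(Q)}(1+\|f\|_{H^m})
\tag{D.1}
$$

for all smooth $\varphi$ and all $f\in H^m(\mathbb T^d)$ with values in $Q$.

**Lemma D.2.** *Let $\sigma$ satisfy (A3) and let $r>0$. There are polynomial maps $\varphi_n$ such that, uniformly for $\|f\|_H\le r$,*

$$
\varphi_n(f)\to\sigma(f)\ \text{ in }H,\qquad D\varphi_n(f)\to D\sigma(f)\ \text{ in operator norm on }Y .
$$

*In particular, $f\mapsto\sigma(f)$ is continuous on $H$ and bounded on bounded sets, and multiplication by $D\sigma(f)$ is bounded on $Y$.*

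*Proof.* By Lemma D.1, $\|ff'\|_H\le C\|f\|_H\|f'\|_H$. If $\rho>0$, the Taylor series of the entire maps $\sigma$ and $D\sigma$ therefore converge in $H$, uniformly on bounded sets. By Lemma D.1(c), the Taylor polynomials have the required properties.

Now let $\rho=0$ and $m=\lceil s\rceil$. Choose a cube $Q$ containing the range of every $f$ with $\|f\|_H\le r$. We claim that for such $f$ and every polynomial $\varphi$,

$$
\|\varphi(f)\|_{H^s}\le C_r\|\varphi\|_{C^m(Q)} .
\tag{D.2}
$$

For $s=m$ this follows from (D.1). For $s<m$ we use the usual nonlinear interpolation argument [16]. Normalize $\|\varphi\|_{C^m(Q)}=1$. For $j\ge0$, let $f_j$ be the Fourier truncation of $f$ to $|k|\le2^j$. It takes values in $Q$, because $\|f_j\|_H\le r$. Let $\tau_j$ be the $L^2$ norm of the part of $\varphi(f)$ with frequencies $|k|>2^j$. By (D.1),

$$
\tau_j\le\|\varphi(f)-\varphi(f_j)\|_{L^2}+2^{-jm}\|\varphi(f_j)\|_{H^m}\le C\|f-f_j\|_{L^2}+C2^{-jm}(1+\|f_j\|_{H^m}).
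$$

Summing a geometric series for each Fourier coefficient gives

$$
\sum_{j\ge0}4^{js}\|f-f_j\|_{L^2}^2+\sum_{j\ge0}4^{j(s-m)}\|f_j\|_{H^m}^2\le C\|f\|_{H^s}^2 .
$$

Since $\|\varphi(f)\|_{H^s}^2\le C\big(\|\varphi(f)\|_{L^2}^2+\sum_j4^{js}\tau_j^2\big)$, this proves (D.2).

Choose polynomials $\varphi_n\to\sigma$ in $C^m(Q)$. By (D.2), $\varphi_n(f)$ is Cauchy in $H$, uniformly in $f$, and its pointwise limit is $\sigma(f)$. Also $D\varphi_n(f)\to D\sigma(f)$ uniformly, which suffices because $Y=L^2$. ∎

**Proof of Lemma 3.6.** We treat fixed multipliers, then products, then general activations.

*Step 1.* Let $f_N\rightsquigarrow(f,g)$ be scalar and let $\phi\in H$. We claim that $\phi f_N\rightsquigarrow(\phi f,\phi g)$. Weak convergence holds because multiplication by $\phi$ is bounded on $H$. If $\phi$ is a trigonometric polynomial, then

$$
\varepsilon_N^{-1}E_N(\phi f_N)(k)=\sum_j\hat\phi(j)\,\varepsilon_N^{-1}E_Nf_N(k-j)\to\widehat{\phi g}(k).
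$$

By (A.3) and Lemma D.1, the first and last expressions are linear functionals of $\phi\in H$ with norms bounded uniformly in $N$. The limit therefore extends to all $\phi\in H$ by density.

*Step 2.* Suppose also that $f_N'\rightsquigarrow(f',g')$, and write

$$
f_Nf_N'=ff_N'+f'f_N+\big[(f_N-f)(f_N'-f')-ff'\big].
$$

By Lemma D.1(a) and (b), the bracket converges strongly in $H$ to $-ff'$. Step 1 and Lemma C.1 give

$$
f_Nf_N'\rightsquigarrow(ff',\,fg'+f'g).
$$

Induction on the degree now proves the lemma for polynomial maps in any number of variables.

*Step 3.* Apply Lemma D.2 with $r>\sup_N\|f_N\|_H$. By Step 2 and (A.3), for every $n$,

$$
\limsup_N\Big|\varepsilon_N^{-1}E_N(\sigma(f_N))(k)-\widehat{D\varphi_n(f)g}(k)\Big|\le C_k\sup_{\|u\|_H\le r}\|\sigma(u)-\varphi_n(u)\|_H .
$$

As $n\to\infty$, the right side tends to zero and $D\varphi_n(f)g\to D\sigma(f)g$ in $Y$. Finally, $\sigma(f_N)$ is bounded in $H$ and converges uniformly to $\sigma(f)$, so it converges weakly in $H$. ∎

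## E Proof of Theorem 3.2

**Proposition E.1.** *Under Assumptions 3.1, if $a_N\rightsquigarrow(a,g)$, then*

$$
\varepsilon_N^{-1}\big(\Psi^N(a_N)-\Psi(a_N)\big)\to\mathcal N(a)g\quad\text{uniformly on }\mathbb T^d .
$$

*In particular, $\varepsilon_N^{-1}\operatorname{err}_N(a_N)\to\|\mathcal N(a)g\|_{L^p}$.*

*Proof.* Let $S_t$, $J_t$ and $\mathcal N_t$ be evaluated at $a$. We show by induction that

$$
v_t(a_N)\rightsquigarrow(v_t(a),J_tg),\qquad \varepsilon_N^{-1}\big(v_t^N(a_N)-v_t(a_N)\big)\to\mathcal N_tg\ \text{ uniformly}.
\tag{E.1}
$$

Both statements hold for $t=0$. Assume them for $t$. Since $\mathcal K_t$ has finite rank, $\mathcal K_tv_t(a_N)$ converges strongly in $H$. By Lemma C.1,

$$
z_t(a_N)\rightsquigarrow(z_t(a),W_tJ_tg),
$$

and Lemma 3.6 gives the first statement for $t+1$.

The operators $\mathcal K_t^N$ are uniformly bounded on $C(\mathbb T^d)$. They converge strongly to $\mathcal K_t$, by convergence of Riemann sums. Inserting (E.1) into (B.1) therefore gives the uniform limit

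$$
\varepsilon_N^{-1}\big(z_t^N(a_N)-z_t(a_N)\big)\to(W_t+\mathcal K_t)\mathcal N_tg+\mathcal K_tJ_tg .
$$

By Lemma D.1(a), $z_t(a_N)\to z_t(a)$ uniformly. Since $\varepsilon_N\to0$, also $z_t^N(a_N)\to z_t(a)$ uniformly, and hence $S_t^N\to D\sigma_t(z_t(a))$ uniformly. Now (B.2) and (2.2) give the second statement for $t+1$.

The last assertion follows because $\|u\|_{p,N}\to\|u\|_{L^p}$ for continuous $u$. ∎

**Proof of Theorem 3.2.** For now, define $\Lambda$ as a supremum. Equivalently,

$$
\Lambda=\sup\big\{\|\mathcal N(a)g\|_{L^p}:\ \|a\|_H^2+\|g\|_Y^2\le R^2\big\}.
\tag{E.2}
$$

*Upper bound.* Let $\overline\Lambda\in[0,\infty]$ be the upper limit of the sequence in (i). Choose a subsequence and inputs $a_N\in\mathcal A_R$ with $\varepsilon_N^{-1}\operatorname{err}_N(a_N)\to\overline\Lambda$. By Lemma C.2, we may assume that $a_N\rightsquigarrow(a,g)$ for a pair admissible in (E.2). Proposition E.1 gives

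$$
\overline\Lambda=\|\mathcal N(a)g\|_{L^p}\le\Lambda .
\tag{E.3}
$$

*Lower bound.* Let $g$ be a trigonometric polynomial with $\|a\|_H^2+\|g\|_Y^2<R^2$, and take $h_N$ from Lemma C.3. Then $a\pm h_N\rightsquigarrow(a,\pm g)$. Since $h_N\rightharpoonup0$,

$$
\|a\pm h_N\|_H^2\to\|a\|_H^2+\|g\|_Y^2,
$$

so both inputs lie in $\mathcal A_R$ for large $N$. They have the same samples, so $\Psi^N(a+h_N)=\Psi^N(a-h_N)$ on the grid. Subtracting the two limits given by Proposition E.1, we obtain

$$
\varepsilon_N^{-1}\|\Psi(a+h_N)-\Psi(a-h_N)\|_{p,N}\to2\|\mathcal N(a)g\|_{L^p}.
$$

Any $\Theta$ returns the same output for these two inputs. Its error on one of them is therefore at least half the distance between the true outputs. Hence the lower limit in (ii) is at least $\|\mathcal N(a)g\|_{L^p}$.

Trigonometric polynomials are dense in $Y$, so these pairs give the full supremum in (E.2). The lower limit in (ii) is thus at least $\Lambda$. Since the FFT implementation is one admissible $\Theta$, both limits exist and equal $\Lambda$. By (E.3), the supremum is finite and attained.

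*Vanishing of $\Lambda$.* We have $\Lambda=0$ exactly when $\mathcal N(a)=0$ for all $\|a\|_H<R$. In that case $D\Psi(a)$ is a multiplication operator throughout the open ball. Let $a\ne a'$ lie in $\mathcal A_R$ with $a(x)=a'(x)$. The open segment between them lies in the open ball, and $\Psi(\cdot)(x)$ has zero derivative along it. Hence $\Psi$ is local.

Conversely, let $\Psi$ be local and $\|a\|_H<R$. If $h\in H$ and $h(x)=0$, then

$$
(\mathcal N(a)h)(x)=(D\Psi(a)h)(x)=0 .
$$

Apply this to $h(y)=g(y)\big(1-\cos(2\pi n(y_1-x_1))\big)$, where $g$ is a trigonometric polynomial. As $n\to\infty$, these functions converge weakly to $g$ in $L^2$, and hence in $Y$. Therefore $(\mathcal N(a)g)(x)=0$ for all such $g$ and all $x$, so $\mathcal N(a)=0$. ∎

**Proof of Corollary 3.3.** (i) Every sequence $a_N\in\mathcal A_c$ has a strongly convergent subsequence. Along it, $\varepsilon_N^{-1}\operatorname{err}_N(a_N)\to0$ by Lemma C.1 and Proposition E.1. This applies to any sequence of resolutions, which proves the first assertion.

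If $\Lambda>0$, choose $a$, $g$ and $h_N$ as in the lower bound above, with $c=\|\mathcal N(a)g\|_{L^p}>0$. For each $j\ge1$ we have $\varepsilon_N^{-1}\operatorname{err}_N(a+h_N/j)\to c/j$. Choose $N_1<N_2<\cdots$ so that, for $N\ge N_j$, the input $a+h_N/j$ lies in $\mathcal A_R$ and has error at least $\delta_N\varepsilon_N$. The set

$$
\mathcal A_c=\{a\}\cup\{a+h_N/j:\ j\ge1,\ N_j\le N<N_{j+1}\}
$$

is a convergent sequence together with its limit, so it is compact.

(ii) By Cauchy–Schwarz, $\|\mathcal K_t\|_{L^2\to L^\infty}\le M$. Also $\|J_t\|_{L^2\to L^2}\le(BM)^t$. Put $\nu_t=(BM)^{-t}\|\mathcal N_t\|_{L^2\to L^\infty}$. Then (2.2) gives $\nu_{t+1}\le2\nu_t+1$, and $\nu_{t+1}\le\nu_t$ if $\mathcal K_t=0$. Thus $\nu_T\le2^q-1$, and the bound follows from Theorem 3.2 and (2.1).

For equality, take width one, $\sigma_t=B\sin$, $W_t=M$ and $b_t=0$, with $\mathcal K_tv=M\int v$ in $q$ of the layers. Then $\mathcal N(0)$ multiplies constant functions by $(2^q-1)(BM)^T$. ∎

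**Remark E.2.** For $\rho=0$, the bound for the trigonometric interpolant $I_N\Psi^N(a)$ in [13, Theorem 3.3] also improves to $o(N^{-s})$. By [13, Appendix A],

$$
\|\Psi(a)-I_N\Psi^N(a)\|_{L^2}\le\|\Psi(a)-\Psi^N(a)\|_{2,N}+\|(\mathrm{Id}-I_N)\Psi(a)\|_{L^2},
$$

and the operators $N^s(\mathrm{Id}-I_N):H^s\to L^2$ are uniformly bounded. They eventually annihilate each trigonometric polynomial, so they tend to zero uniformly on the compact set $\Psi(\mathcal A_c)$.

## F Proof of Theorem 3.4

By Lemmas D.1 and D.2, the functions $e_{-k}v_t(a)$, for $t<T$ and $|k|_\infty\le K$, are bounded in $H$ uniformly over $a\in\mathcal A_R$. The bound depends only on the quantities listed in the theorem. Moreover,

$$
E_Nv_t(k)=E_N(e_{-k}v_t)(0).
$$

The first assertion follows from (B.3), (A.3) and $\varepsilon_N\le C/w(N)$. For $s>1$, applying Lemma C.4 to each term of (B.3) gives (3.1).

Now fix $a$. Let $\eta_N=w(N)\|\Psi^N(a)-\Psi(a)\|_\infty$ and $\tau_j=\sum_{N\ge2^j}\eta_N^2$, so that $\tau_j\to0$. In the block $2^j\le N<2^{j+1}$, at most $\tau_j^{1/2}2^j$ indices satisfy $\eta_N^2>\tau_j^{1/2}2^{-j}$. These indices together form a set of density zero. For all others, $N\eta_N^2\le2\tau_j^{1/2}\to0$. ∎

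## G Proof of Theorem 3.5

Put $n=T-1$.

*Upper bound.* GeLU and the identity are entire and satisfy $|\sigma(z)|\le Ce^{|z|^2}$. All states therefore extend to entire periodic functions. For $y\ge0$, let

$$
U_t(y)=\sup\{|v_t(x+i\xi)|:\ x,\xi\in\mathbb R^d,\ 2\pi|\xi|_1\le y\}.
$$

On this set $|e_k|\le e^{|k|_\infty y}$. Both $v_0$ and $z_0$ have frequencies $|k|_\infty\le L$, and the Fourier coefficients of all states are bounded uniformly in $a$. Hence

$$
U_0(y)\le Ce^{Ly},\qquad U_1(y)\le\exp(Ce^{2Ly}),\qquad U_{t+1}(y)\le\exp\big(C(U_t(y)+e^{Ky})^2\big).
$$

We claim that, for a constant $C_1\ge0$,

$$
U_t(y)\le\exp^{[t+1]}(2Ly+C_1),\qquad 0\le t\le n .
\tag{G.1}
$$

This holds for $t=0,1$. If it holds for some $t\ge1$, its right side $V$ is at least $e^{1+2y}$. For a constant $\lambda\ge1$ we then have

$$
C(V+e^{Ky})^2\le V^\lambda\le\exp^{[t+1]}(2Ly+C_1+\log\lambda).
$$

The second inequality uses $e^{u+c}\ge e^u+c$ for $u,c\ge0$ in the inner exponentials. This proves (G.1) for $t+1$ after enlarging $C_1$.

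Choose $y=(\log^{[n]}N-C_1)/(2L)$. For large $N$ we have $y\ge1$ and $U_t(y)\le e^N$ for all $t\le n$. Shifting the contour in a coordinate where $|k_j|=|k|_\infty$ gives $|\hat v_t(k)|\le e^{N-y|k|_\infty}$. By (A.1) and (B.3),

$$
\operatorname{err}_N(a)\le Ce^{N+Ky}\sum_{\ell\ne0}e^{-yN|\ell|_\infty}\le e^{2N-Ny}
$$

for large $N$. This proves (i).

*Lower bound.* Let $\sigma$ be GeLU and let $G$ be its $n$-fold iterate. Take $n$ layers $v\mapsto\sigma(v)$, followed by the layer $v\mapsto\sigma(1+\int v)$. Expand

$$
G(\cos\theta)=\sum_{j\ge0}c_j\cos(j\theta),\qquad\text{and put}\qquad\beta_j=\sum_{\ell\ge1}c_{j\ell}\quad(j\ge1).
$$

For $a=\cos(2\pi Lx_1)$ and $N=Lj$, we have $E_N(G(a))(0)=\beta_j$. Since $|G(a)|\le1$ and $\sigma'\ge1/2$ on $[0,\infty)$, it follows that $\operatorname{err}_{Lj}(a)\ge|\beta_j|/2$.

Set $D=2T+2=2n+4$, and suppose that (ii) fails. Then, for all large $j$,

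$$
|\beta_j|\le2\exp\big(-\tfrac j2(\log^{[n]}j+D)\big).
$$

The $c_j$ decay exponentially because $G$ is entire, so Möbius inversion applies and gives $|c_j|\le\sum_{\ell\ge1}|\beta_{j\ell}|$. Summing a geometric series, we find $j_*$ with $\log^{[n]}j_*\ge1$ such that

$$
|c_j|\le4\exp\big(-\tfrac j2(\log^{[n]}j+D)\big)\qquad(j\ge j_*).
$$

For large $y$, put $A=\exp^{[n]}(2y+2-D)$. For $j\ge j_*$,

$$
|c_j|e^{jy}\le4e^{-j}\exp\big(\tfrac j2(\log^{[n]}A-\log^{[n]}j)\big)\le4e^{-j}e^{A/2}.
$$

The last inequality is immediate for $j>A$. For $j\le A$, it follows from $\log^{[n]}A-\log^{[n]}j\le\log(A/j)\le A/j$. The terms with $j<j_*$ contribute $O(e^{j_*y})$. For large $y$, therefore, $|G(\cos\theta)|\le e^A$ on the strip $|\operatorname{Im}\theta|\le y$.

Write $\mathcal M_f(r)=\max_{|z|\le r}|f(z)|$. The image of this strip under the cosine contains the disc of radius $\sinh y$, so

$$
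\mathcal M_G(\sinh y)\le\exp^{[n+1]}(2y+2-D).
\tag{G.2}
$$

We compare this with the true growth of $G$. Pólya's lemma [17] provides an absolute constant $c>0$ such that, for entire $f,h$ with $h(0)=0$,

$$
\mathcal M_{f\circ h}(r)\ge\mathcal M_f\big(c\,\mathcal M_h(r/2)\big).
$$

Here $\sigma(0)=0$, and for large $r$,

$$
|\sigma(ir)|\ge\frac r{\sqrt{2\pi}}\int_0^re^{u^2/2}\,du\ge e^{r^2/4}.
$$

Thus $\mathcal M_{\sigma\circ h}(r)\ge\exp\mathcal M_h(r/2)$ for each iterate $h$ of $\sigma$ and all large $r$. By induction,

$$
\mathcal M_G(r)\ge\exp^{[n]}(4^{-n}r^2)\qquad\text{for large }r .
$$

Together with (G.2), this gives $4^{-n}\sinh^2y\le e^{2y+2-D}$. Letting $y\to\infty$ yields $4^{-(n+1)}\le e^{-2(n+1)}$, which is false because $e^2>4$. This proves (ii). ∎
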